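# The convergence rate of the point-exchanging method for kernel quadrature from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract**
The point-exchanging method of Oshiro and Tanaka improves an equal-weight quadrature with \(N\) nodes by replacing one node at a time. Its known error bound, \(O(N^{-1/2})\), is already met by random initial nodes. We determine what the exchanges gain. For every bounded kernel and every distribution, the error is \(o(N^{-1/2})\) once the number of exchanges is much larger than \(\sqrt N\). If the eigenvalues beyond the \(m\)-th sum to \(O(m^{-\beta})\), the error falls to \(O(N^{-(1+3\beta)/(2+4\beta)})\) for \(\beta<1\) and to \(O(N^{-2/3})\) for \(\beta>1\). We prove matching worst-case lower bounds at every iteration, up to logarithms when \(\beta\ge1\). Thus the exponent saturates at \(2/3\). A small modification of the method removes the saturation.

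**Keywords** kernel quadrature, point exchange, Monte Carlo method, eigenvalue decay, saturation

## 1. Introduction

In a reproducing kernel Hilbert space (RKHS), the worst-case error of a quadrature is an explicit function of its nodes. Oshiro and Tanaka [1] used this fact to improve a fixed number \(N\) of nodes by repeated exchanges. They proved that the error eventually becomes \(O(N^{-1/2})\).

Their method is meant to start from random nodes [2]. An independent sample already has error \(O(N^{-1/2})\), so this bound does not show that the exchanges improve the rate. We ask the following questions.

1. Does the method beat the Monte Carlo sample from which it starts, and after how many exchanges?
2. Could another procedure do better with the same number of exchanges?
3. At what error does the method stop making progress?

We answer them in terms of the eigenvalues of the kernel, with no assumption on the geometry of the domain. For the Gaussian kernel used in [1], the unchanged method reaches the error \(O(N^{-2/3})\) after \(N^{2/3}\) exchanges and keeps it afterwards. For Sobolev spaces of order between \(d/2\) and \(d\) on a cube, it initially uses its exchanges optimally, up to a constant factor in the error. On the other hand, no polynomial decay of the eigenvalues guarantees an exponent above \(2/3\). We also give a modified method whose exponent approaches \(3/4\).

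## 2. Preliminaries

Let \(\mu\) be a probability measure on \(E\). Let \(K\) be a measurable positive semidefinite kernel with \(K(x,x)\le1\) and a separable RKHS \(\mathcal H\). Write \(\phi(x)=K(\cdot,x)\). For a family \(Y\) of \(N\ge4\) nodes, with repetitions allowed, put
\[
e_Y=\sum_{y\in Y}\phi(y)-N\int\phi\,d\mu,\qquad \mathrm{err}(Y)=\frac{\|e_Y\|}{N}.
\]
Then \(\mathrm{err}(Y)\) is the worst-case error of the equal-weight quadrature on \(Y\). By the reproducing property, every constant \(a\) satisfies
\[
\|e_Y\|^2=\sum_{y\in Y}(e_Y(y)-a)-N\int(e_Y-a)\,d\mu. \tag{1}
\]

Let \(\lambda_1\ge\lambda_2\ge\cdots\) be the eigenvalues of the integral operator of \(K\) on \(L^2(\mu)\), and let \(\tau_m=\sum_{j>m}\lambda_j\). Equivalently, \(\tau_m\) is the minimum of \(\int\|(I-\Pi)\phi\|^2d\mu\) over orthogonal projections \(\Pi\) of rank at most \(m\). We always have \(\tau_m\le1\) and \(\tau_m\to0\).

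**Definition 1** For \(\beta>0\), the class \(\mathcal K_\beta\) consists of the triples \((E,K,\mu)\) with \(\tau_m\le m^{-\beta}\) for all \(m\ge1\). We set
\[
\theta(\beta)=\frac{1+3\beta}{2+4\beta},\qquad t_\beta=N^{(1+\beta)/(1+2\beta)}.
\]

Multiplying \(K\) by a constant does not affect the methods below. After such a scaling, a kernel of the Sobolev space \(H^\nu([0,1]^d)\), \(\nu>d/2\), belongs to \(\mathcal K_{2\nu/d-1}\). A Gaussian kernel on a compact subset of \(\mathbb R^d\) can be scaled into any given \(\mathcal K_\beta\).

The letters \(c,C\) denote positive constants that may change from line to line. They depend at most on \(\beta\), or on the kernel when a particular one is fixed. We use two standard results, whose constants are absolute.

**Theorem 2** ([15, Chapter 2]) For a bounded set \(A\subset\mathbb R^N\), let
\[
\gamma_2(A)=\inf\ \sup_{a\in A}\sum_{n\ge0}2^{n/2}\,\mathrm{dist}(a,A_n),
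\]
where the infimum is over sets \(A_n\subset\mathbb R^N\) with \(|A_0|=1\) and \(|A_n|\le2^{2^n}\). If \(\epsilon\) is a vector of independent uniform signs and \(g\) is a standard Gaussian vector, then
\[
c\,\mathbb E\sup_{a\in A}\epsilon\cdot a\le\gamma_2(A)\le C\,\mathbb E\sup_{a\in A}g\cdot a .
\]

**Theorem 3** ([16, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]) Let \(\psi(x)=\min\{\max\{x,0\},1\}\) act on each coordinate. If \(V\subset\mathbb R^N\) is an affine subspace of dimension at most \(m+1\), with \(m\ge1\), then \(\psi(V)\) is covered by \((C/\delta)^{Cm}\) balls of radius \(\delta\sqrt N\) for each \(0<\delta<1\).

## 3. Existing methods

### 3.1 Point-exchanging method

Write \(X_t\) for the nodes after \(t\) iterations, and put \(e_t=e_{X_t}\) and \(r_t=\|e_t\|\).

**Method 1** ([1]) Obtain \(X_{t+1}\) by removing a node that maximizes \(e_t\) on \(X_t\) and inserting a point that minimizes \(e_t\) on \(E\).

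We assume that the minimum is attained. Ties may be broken by any measurable rule. This is a pairwise Frank–Wolfe iteration [6] with fixed step \(1/N\). The bound of [1, Theorem 3] is
\[
\mathrm{err}(X_t)^2\le\frac4N+\Big(\mathrm{err}(X_0)^2-\frac4N\Big)\Big(1-\frac1N\Big)^t. \tag{2}
\]

### 3.2 Other kernel quadratures

For kernel herding and greedy minimization with equal weights, the general bound in infinite dimension is also \(O(N^{-1/2})\), up to logarithms for some variants [3–5]. Other constructions are faster. Examples are kernel thinning [7], which selects nodes from a larger sample, and sequential Bayesian quadrature, which uses optimal weights [8]. Their errors can be smaller than those obtained here, but they do not address the number of nodes that must be changed.

### 3.3 Repairing a random sample

Bilyk and Steinerberger [9] and Smirnov and Vershynin [10, 11] showed that deleting or moving \(t\) points of a sample can reduce its star discrepancy to \(1/t\), up to logarithms. These are the closest results to our second question. They use procedures built for intervals and boxes.

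### 3.4 Greedy approximation

The recursion (6) below follows an idea of DeVore and Temlyakov [12] for matching pursuit: one tracks how far the iterate has moved in the \(\ell^1\) sense. The rate of matching pursuit is also known to saturate [13], although with a different step rule, exponent and construction. The monotone quantity in Lemma 6 is an analogue of the energy used for symmetric threshold networks [14].

## 4. Main results

From now on, \(X_0=(x_1,\dots,x_N)\) is an independent sample from \(\mu\). We write \(\mathcal E_t=(\mathbb E\,\mathrm{err}(X_t)^2)^{1/2}\).

### 4.1 Error of the point-exchanging method

**Theorem 4** There is an absolute constant \(C\) such that Method 1 satisfies
\[
\mathcal E_t\le C\Big(\sqrt{\frac{\tau_m}{N}}+\frac{\sqrt m}{T}+\frac{\sqrt T}{N}\Big)
\]
for all integers \(m\ge1\) and \(1\le T\le t\). In particular, for every fixed \((E,K,\mu)\), we have \(\mathcal E_t=o(N^{-1/2})\) as \(N\to\infty\) with \(t/\sqrt N\to\infty\).

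An exchange alters the error by at most \(2/N\), so the threshold \(\sqrt N\) cannot be lowered. The next theorem gives the worst-case error at every iteration.

**Theorem 5** Let \(\gamma=\min\{\beta,1\}\) and
\[
R(N,t)=\frac1{\sqrt N}\Big(1+\frac t{\sqrt N}\Big)^{-\gamma}+N^{-\theta(\gamma)}.
\]
For all \(N\ge N_0(\beta)\) and \(t\ge0\), Method 1 satisfies
\[
\begin{aligned}
c\,R(N,t)&\le\sup_{\mathcal K_\beta}\mathcal E_t\le C\,R(N,t)&&(\beta<1),\\
(\log N)^{-C}R(N,t)&\le\sup_{\mathcal K_\beta}\mathcal E_t\le C\,R(N,t)&&(\beta>1).
\end{aligned}
\]
For \(\beta=1\), the second line holds with an extra factor \(\log^2N\) in the upper bound.

For \(\beta\ge1\), the rate is simply \(R(N,t)=(\sqrt N+t)^{-1}+N^{-2/3}\). The lower bounds are proved in Section 5. The upper bounds rest on three lemmas.

Define the *gap* \(G_t=e_t(x_{\rm out})-e_t(x_{\rm in})\), where \(x_{\rm out}\) and \(x_{\rm in}\) are the points exchanged at step \(t\). Then
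\[
0\le G_t\le2r_t,\qquad r_{t+1}^2\le r_t^2-2G_t+4. \tag{3}
\]
The error need not decrease at each step. The first lemma shows that the increases never accumulate.

**Lemma 6** If \(t\ge s\), then \(r_t\le r_s+2\).

**Proof** The exchange at step \(t\) minimizes \(\langle e_t,e_{t+1}\rangle\) among all exchanges. One candidate is to undo the previous exchange. Hence \(\langle e_t,e_{t+1}\rangle\le\langle e_t,e_{t-1}\rangle\). Since \(\langle e_t,e_{t+1}\rangle=r_t^2-G_t\), we obtain
\[
r_t^2-2r_t\le r_t^2-G_t\le r_s^2-G_s\le r_s^2 .
\]
Thus \(r_t\le1+\sqrt{r_s^2+1}\le r_s+2\). (QED)

The second lemma contains everything we need about the random start.

**Lemma 7** There is a random variable \(\Xi\ge1\), determined by \(X_0\), with the following properties.

1. \(\mathbb P(\Xi>C+x)\le2e^{-2x^2}\) for \(x\ge1\), where \(C\) is absolute.
2. \(r_0\le2\Xi\sqrt N\).
3. For all \(m\ge1\), \(f\in\mathcal H\) and \(\kappa\ge\|f\|\sqrt{\tau_m/m}\), with \(a=\inf_Ef\),
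\[
\sum_{i=1}^N\min\{f(x_i)-a,\kappa\}-N\int(f-a)\,d\mu\le\kappa\,\Xi\sqrt{Nm}. \tag{4}
\]

**Proof** Let
\[
W_m=\sup\Big\{\sum_i\psi(f(x_i)+y)-N\int\psi(f+y)\,d\mu\ :\ y\in\mathbb R,\ \|f\|^2\tau_m\le m\Big\}.
\]
We first show that \(\mathbb EW_m\le C\sqrt{Nm}\). Let \(\Pi\) be a projection attaining \(\tau_m\). Given \(X_0\), put
\[
\begin{aligned}
V&=\{(\langle f,\Pi\phi(x_i)\rangle+y)_i: f\in\mathcal H,\ y\in\mathbb R\},\\
B&=\{(\langle f,(I-\Pi)\phi(x_i)\rangle)_i:\|f\|^2\tau_m\le m\}.
\end{aligned}
\]
Symmetrization and Theorem 2 give \(\mathbb EW_m\le C\,\mathbb E\gamma_2(\psi(V+B))\).

Take sets \(B_n\) as in the definition of \(\gamma_2(B)\). By Theorem 3, for each \(b'\in B_n\) the set \(\psi(V+b')\) has a net of at most \(2^{2^n}\) points with radius \(C\sqrt N\,2^{-c2^n/m}\). Let \(A_{n+1}\) be the union of these nets, and let \(A_0=\{0\}\). Then \(|A_{n+1}|\le2^{2^{n+1}}\). Since \(\psi\) is 1-Lipschitz, for \(v\in V\) and \(b\in B\) we have
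\[
\mathrm{dist}(\psi(v+b),A_{n+1})\le\mathrm{dist}(b,B_n)+C\sqrt N\,2^{-c2^n/m}.
\]
Because \(\sum_n2^{n/2}2^{-c2^n/m}\le C\sqrt m\), it follows that
\[
\gamma_2(\psi(V+B))\le C\gamma_2(B)+C\sqrt{Nm}.
\]
If \(\tau_m=0\), then \(B=\{0\}\) almost surely. Otherwise, Theorem 2 gives
\[
\mathbb E\gamma_2(B)\le C\sqrt{m/\tau_m}\ \mathbb E\Big\|\sum_ig_i(I-\Pi)\phi(x_i)\Big\|\le C\sqrt{Nm}.
\]
This proves the bound on \(\mathbb EW_m\).

Changing one \(x_i\) alters \(W_m\) by at most 1. McDiarmid's inequality therefore gives \(\mathbb P(W_m>(C+x)\sqrt{Nm})\le e^{-2mx^2}\). Summing over \(m\) proves the first property for
\[
\Xi=\max\Big\{1,\ \sup_{m\ge1}W_m/\sqrt{Nm}\Big\}.
\]
For the second, insert \(e_0/(2r_0)+1/2\), which takes values in \([0,1]\), into \(W_1\). For the third, insert \((f-a)/\kappa\) into \(W_m\). The cases \(r_0=0\) and \(\kappa=0\) are trivial. (QED)

In the rest of this section, \(b=\Xi\sqrt N\). The proof of (2) uses only \(r_t^2\le NG_t\). The next lemma replaces \(N\) by a much smaller factor.

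**Lemma 8** For all \(m\ge1\) and \(t\ge0\),
\[
r_t^2\le(t+b\sqrt m)\,G_t+b\sqrt{\tau_m}\,r_t. \tag{5}
\]

**Proof** Let \(a=\min_Ee_t\) and \(\kappa=G_t+r_t\sqrt{\tau_m/m}\). Every node \(y\in X_t\) satisfies \(0\le e_t(y)-a\le G_t\). At most \(t\) of these nodes were inserted by the method, so
\[
\sum_{y\in X_t}(e_t(y)-a)\le tG_t+\sum_{i=1}^N\min\{e_t(x_i)-a,\kappa\}.
\]
Now apply (1) and (4). (QED)

**Proof of Theorem 4** Let \(\rho=\min_{s\le T}r_s\). By Lemma 6, \(r_t\le\rho+2\), so we may assume \(\rho>0\). Put \(k=b\sqrt m\) and \(h=b\sqrt{\tau_m}\). Combining (3), (5) and \(r_{s+1}\le r_s+(r_{s+1}^2-r_s^2)/(2r_s)\), we get
\[
r_{s+1}\le r_s-\frac{r_s-h}{s+k}+\frac2\rho\qquad(s<T). \tag{6}
\]
Multiplying by \(s+k\) and summing gives
\[
(T+k-1)r_T\le(k-1)r_0+Th+\frac{2T(T+k-1)}\rho .
\]
Hence \(\rho\le kr_0/T+h+2T/\rho\), which implies \(\rho\le kr_0/T+h+\sqrt{2T}\). Therefore
\[
\mathrm{err}(X_t)\le\Xi\sqrt{\frac{\tau_m}N}+2\Xi^2\frac{\sqrt m}T+\frac{4\sqrt T}N .
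\]
All moments of \(\Xi\) are bounded, so the inequality of the theorem follows.

For the last assertion, take \(T=\min\{t,\lfloor N^{2/3}\rfloor\}\). Then \(\limsup\sqrt N\mathcal E_t\le C\sqrt{\tau_m}\) for every \(m\). (QED)

**Proof of the upper bounds in Theorem 5** We let \(m\) vary with time. For a real number \(k\ge b\), the integer \(m=\lfloor(k/b)^2\rfloor\) satisfies
\[
b\sqrt m\le k,\qquad b\sqrt{\tau_m}\le h(k):=2^{\beta/2}\,b\,(b/k)^\beta. \tag{7}
\]
Thus (6) holds at each step \(s\) with any \(k_s\ge b\) and \(h=h(k_s)\).

Let \(T=\min\{t,\lfloor t_\gamma\rfloor\}\), and define \(\rho\) as before. Put \(\sigma=s+b\), \(S=T+b\) and \(y_s=(\sigma-1)r_s\). Multiply (6) by \(\sigma\) and use
\[
1-\frac{k_s-b}\sigma\le\frac\sigma{s+k_s}\le1.
\]
This gives
\[
y_{s+1}\le\Big(1+\frac{k_s-b}{\sigma(\sigma-1)}\Big)y_s+h(k_s)+\frac{2\sigma}\rho,\qquad y_0\le2b^2. \tag{8}
\]

*Case \(\beta>1\).* Take \(k_s=b(\sigma/b)^{2/(1+\beta)}\). Since \(2/(1+\beta)<1\), the product of the factors in (8) is bounded. Since \(2\beta/(1+\beta)>1\), we have \(\sum_sh(k_s)\le Cb^2\). Hence \(y_T\le Cb^2+CS^2/\rho\).

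*Case \(\beta\le1\).* Take \(k_s=b+\delta s\ge\delta\sigma\), where \(0<\delta<1\). The factor in (8) equals 1 for \(s=0\) and is at most \(1+\delta/\sigma\) afterwards. Hence
\[
y_T\le2b^2\Big(\frac Sb\Big)^\delta+Cb\sum_{s<T}\Big(\frac S\sigma\Big)^\delta\Big(\frac b{\delta\sigma}\Big)^\beta+\frac{2S^2}\rho .
\]
For \(\beta<1\), the choice \(\delta=(1-\beta)/2\) bounds the first two terms by \(Cb^2(S/b)^{1-\beta}\). For \(\beta=1\), the choice \(\delta=1/\log N\) bounds them by \(Cb^2\log^2N\), because \(S/b\le N\).

In all cases \(y_T\ge S\rho/2\). Therefore
\[
\rho\le C\Lambda\,b\,(b/S)^\gamma+C\sqrt S,
\]
where \(\Lambda=\log^2N\) if \(\beta=1\) and \(\Lambda=1\) otherwise. Lemma 6 now gives
\[
\mathrm{err}(X_t)\le C\Lambda\,\Xi^2\Big[\frac1{\sqrt N}\Big(1+\frac T{\sqrt N}\Big)^{-\gamma}+\frac{\sqrt{t_\gamma}}N\Big].
\]
Both \(N^{-1/2}(t_\gamma/\sqrt N)^{-\gamma}\) and \(\sqrt{t_\gamma}/N\) equal \(N^{-\theta(\gamma)}\). Thus the bracket is at most \(CR(N,t)\). (QED)

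### 4.2 A modified method without saturation

The exponent \(2/3\) comes from the growing term \(t\) in (5). We can stop this growth by limiting the number of nodes outside the initial sample.

**Method 1′** Fix an integer \(1\le k<N\). Call the first \(k\) nodes *free* and the others *confined*. Keep copies of \(x_1,\dots,x_k\) in a *reserve*. At each step, perform the exchange with the largest gap among the following two kinds.

1. Replace a free node by a point of \(E\), which becomes free.
2. Swap a confined node with a point of the reserve.

The confined nodes and the reserve always form \(X_0\). Hence \(X_t\) differs from \(X_0\) in at most \(k\) nodes. As in Method 1, a step needs one minimization over \(E\).

**Theorem 9** On \(\mathcal K_\beta\), for every \(\beta>0\) and \(t\ge2k\log N\), Method 1′ satisfies
\[
\mathcal E_t\le C\Big[\frac1{\sqrt N}\Big(1+\frac k{\sqrt N}\Big)^{-\beta}+\frac{\sqrt k}N\Big].
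\]
In particular, \(k=\lfloor t_\beta\rfloor\) gives \(\mathcal E_t\le CN^{-\theta(\beta)}\). For a Gaussian kernel on a compact set, every exponent below \(3/4\) is attained.

**Proof** Every exchange can be undone, and \(G_s\ge0\). Hence (3) and Lemma 6 remain valid. If \(k<b\), then \(r_t\le2b+2\).

Let \(k\ge b\), and take \(m\) as in (7). Put
\[
a=\min_Ee_s,\qquad D=\max_{y\text{ confined}}e_s(y)-a,\qquad\kappa=D+r_s\sqrt{\tau_m/m}.
\]
A free node \(y\) has \(e_s(y)-a\le G_s\). A reserve point \(x\) has \(\min\{e_s(x)-a,\kappa\}\ge D-G_s\). Thus (1) and (4) give
\[
r_s^2\le kG_s-k(D-G_s)+\kappa b\sqrt m\le2kG_s+h(k)\,r_s .
\]
Let \(\rho=\min_{s\le t}r_s\), which we may assume positive. Then (6) holds with \(2k\) in place of \(s+k\). Iterating it gives \(\rho\le e^{-t/(2k)}r_0+h(k)+4k/\rho\). Since \(r_0\le2N\), we obtain \(r_t\le h(k)+2\sqrt k+4\).

In both cases, \(r_t\le C\,\Xi^{1+\beta}\sqrt N(1+k/\sqrt N)^{-\beta}+C\sqrt k\). (QED)

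## 5. Lower bounds

Throughout this section, \(N\) is sufficiently large.

### 5.1 A bound for all procedures

**Proposition 10** Let \(\mu\) be uniform on \([0,1]^d\), and let \(\mathcal H=H^\nu([0,1]^d)\) with an equivalent norm. Put \(\beta=2\nu/d-1>0\). For \(t\le t_\beta\),
\[
\mathbb E\inf_Y\mathrm{err}(Y)\ge\frac c{\sqrt N}\Big(1+\frac t{\sqrt N}\Big)^{-\beta},
\]
where \(Y\) ranges over the families that differ from \(X_0\) in at most \(t\) nodes.

**Proof** We use the classical bump functions [17]. Fix a nonzero smooth \(\chi\), supported in the open cube, with \(|\chi|\le1\) and \(\int\chi=0\). Divide the cube into \(n=\ell^d\le N\) equal cubes, and let \(\chi_j\) be the copy of \(\chi\) rescaled to the \(j\)-th one.

The sums \(D_j=\sum_i\chi_j(x_i)\) satisfy \(\mathbb ED_j^2\ge cN/n\) and \(\mathbb ED_j^4\le4(N/n)^2\). By Hölder's inequality, \(\mathbb E|D_j|\ge c\sqrt{N/n}\). The function \(f=\sum_j\mathrm{sgn}(D_j)\chi_j\) has integral zero and \(\|f\|\le Cn^{\nu/d}\). Moreover, \(\sum_{y\in Y}f(y)\ge\sum_j|D_j|-2t\). Hence
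\[
\mathbb E\inf_Y\mathrm{err}(Y)\ge\frac{c\sqrt{Nn}-2t}{CNn^{\nu/d}}.
\]
Choose \(n\) comparable to a large constant times \(1+t^2/N\). This respects \(n\le N\) because \(t_\beta=o(N)\). (QED)

In this range, Method 1 is therefore optimal among all procedures with \(t\) exchanges when \(d/2<\nu<d\). Method 1′ is optimal for every \(\nu>d/2\) among all procedures that change at most \(k\le t_\beta\) nodes.

### 5.2 Two points that stop the method

In the remaining examples, \(E\) is a finite subset of a Euclidean space and \(K\) is the inner product. Thus we identify \(\phi(x)\) with \(x\).

Let \(E_0\) be a finite set of vectors of norm at most \(1/4\) in an \(n\)-dimensional space, with a probability measure \(\mu_0\). Let \(o\) be a unit vector orthogonal to that space. Put
\[
E=E_0\cup\{o,-o\},\qquad\mu=\frac12\mu_0+\frac{N+1}{4N}\delta_o+\frac{N-1}{4N}\delta_{-o}.
\]
Here \(\tau_1\le\int\|x\|^2d\mu_0\) and \(\tau_{n+1}=0\). So the example belongs to \(\mathcal K_\beta\) whenever \(\int\|x\|^2d\mu_0\le n^{-\beta}\).

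Write \(e_t=u(t)+\xi(t)o\) with \(u(t)\perp o\). Then \(\xi(t)\in\mathbb Z+1/2\). Call a step *active* if it removes or inserts a node in \(E_0\). Let \(\Gamma(t)\) be the largest of the numbers \(-\langle u(t),x\rangle\) for \(x\in E_0\) and \(\langle u(t),x\rangle\) for occupied \(x\in E_0\).

**Lemma 11** Suppose that \(\|u(0)\|^2\le N/100\), that \(|\xi(0)|\le N/10\), and that at least \(2N/5\) initial nodes lie at \(\pm o\). Then every node \(x\) removed from or inserted in \(E_0\) at step \(t\) has \(|\langle u(t),x\rangle|\ge1/2\). At an active step,
\[
\Gamma(t)\ge\tfrac12,\qquad\|u(t+1)\|^2\le\|u(t)\|^2-\tfrac32\Gamma(t). \tag{9}
\]
In particular, at most \(\frac43\|u(t)\|^2\) active steps occur from time \(t\) on.

**Proof** Suppose that \(o\) and \(-o\) are both occupied. Then the removed node has value at least \(|\xi|\ge1/2\) under \(e_t\), and the inserted node has value at most \(-|\xi|\).

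If only one of the two nodes lies in \(E_0\), its absolute value is \(\Gamma\). If both do, the gap is at least \(\Gamma\). So an active step has \(\Gamma\ge1/2\), and it changes \(\|u\|^2\) by at most \(-2\Gamma+1/4\le-\frac32\Gamma\).

It remains to see, by induction, that \(\pm o\) stay occupied. By (9), at most \(N/75\) steps have been active, so more than \(N/3\) nodes remain at \(\pm o\). Each step moves \(\xi\) by at most 2, in the direction opposite to its sign. Thus \(|\xi|\le N/10\) throughout, and neither point becomes empty. (QED)

The last two hypotheses of the lemma hold with probability tending to one.

The lemma also shows that the random start is needed. Take \(E_0=\{0,z\}\), \(\mu_0=\delta_0\) and \(\|z\|^2=1/(25N)\). Put \(\lfloor N/2\rfloor\) nodes at \(z\) and divide the others evenly between \(\pm o\). No step is active, so the error stays above \(cN^{-1/2}\), although \(\tau_1=0\). For arbitrary starts, (2) therefore has the right order.

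### 5.3 The case \(\beta<1\)

**Proof of the lower bound in Theorem 5 for \(\beta<1\)** Let \(n=\lceil N^{1/(1+2\beta)}\rceil\), and let \(f_1,\dots,f_n\) be orthonormal. Take \(\mu_0\) uniform on \(E_0=\{\pm n^{-\beta/2}f_j\}\). Then \(u=n^{-\beta/2}\sum_jD_jf_j\), where \(D_j\) is the difference between the numbers of nodes at the two points of index \(j\). Since \(\mathbb E\|u(0)\|^2=o(N)\), Lemma 11 applies with probability tending to one.

By the central limit theorem, the initial event
\[
\tfrac14\sqrt{N/n}\le|D_j|<\tfrac12\sqrt{N/n}
\]
has probability bounded away from zero. On this event, the two points of index \(j\) have absolute value \(n^{-\beta}|D_j|<1/2\). By Lemma 11, \(D_j\) never changes. Summing over \(j\), we get \(\mathbb E r_t^2\ge cNn^{-\beta}\) for all \(t\). That is, \(\mathcal E_t\ge cN^{-\theta(\beta)}\).

This gives the second term of \(R(N,t)\), which dominates for \(t>t_\beta\). For \(t\le t_\beta\), Proposition 10 gives the first term. (QED)

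### 5.4 The case \(\beta\ge1\)

We construct an example with two kinds of points. Nodes at the first kind adjust quickly and make the error behave like the largest coordinate of a vector \(w\). Exchanges among the second kind lower this coordinate, but raise all later ones.

**Proof of the lower bound in Theorem 5 for \(\beta\ge1\)**

*Step 1: Construction.* Put
\[
n=\lceil2\log N\rceil^2,\quad P=n^2,\quad\eta=e^{-1/\sqrt n},\quad\varepsilon=n^{-\beta-10},\quad\alpha=\varepsilon\sqrt n .
\]
Equip \(\mathbb R^n\) with the inner product
\[
\langle x,y\rangle=\frac1{16}\sum_i(x_i-L(x))\,y_i,\qquad L(x)=\frac{\sum_ix_i}{n+1/n}.
\]
Its matrix has eigenvalues \(1/16\) and \(1/(16(n^2+1))\). Hence \(\|x\|\le|x|_2/4\) and \(|x|_1\le P\|x\|\).

Let \(z_1,\dots,z_n\) be the standard basis. Put \(c_i=\varepsilon\eta^{i-1}\) and \(\omega_j=1+(n+1-j)/n^2\). Define \(q_0,\dots,q_n\) by
\[
(q_j)_i=\begin{cases}-\omega_jc_i&(i\le j),\\ c_i&(i>j).\end{cases}
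\]
Then \(\|q_j\|\le\alpha\). Let \(E_0=\{z_i\}\cup\{\pm q_j\}\), with
\[
\mu_0(z_i)=0,\qquad\mu_0(\pm q_0)=\tfrac12-n\varepsilon,\qquad\mu_0(\pm q_j)=\varepsilon\quad(j\ge1).
\]
The resulting example belongs to \(\mathcal K_\beta\cap\mathcal K_2\).

Let \(M_j\) be the number of nodes at \(q_j\) minus the number at \(-q_j\). Let \(\zeta_i\ge0\) be the number of nodes at \(z_i\). Then
\[
u=w+\zeta,\qquad w=\sum_{j=0}^nM_jq_j .
\]
With probability at least \(c\), the following statements hold together.

- (a) The initial value \(Z\) of \(M_0\) lies in \([\sqrt N,2\sqrt N]\).
- (b) Initially, \(\zeta=0\) and \(\sum_{j\ge1}|M_j|\le\sqrt N/(4n)\).
- (c) Initially, each \(\pm q_j\) carries at least \(\varepsilon N/4\) nodes, and the last two hypotheses of Lemma 11 hold.
- (d) \(r_T^2\le CN^{2/3}\) at \(T=\lceil N^{2/3}\rceil\).

Indeed, the probability of (a) has a positive limit by the central limit theorem. The probabilities of (b) and (c) tend to one by the Markov and Chernoff inequalities, since the sum in (b) has mean at most \(n\sqrt{\varepsilon N}\). By the upper bound of Theorem 5 for \(\mathcal K_2\), a large \(C\) makes the probability of (d) as close to one as needed.

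We work on this event. We have \(\|u(0)\|\le3\alpha\sqrt N\), so Lemma 11 applies. There are at most \(12\alpha^2N<\varepsilon N/4\) active steps, so every \(\pm q_j\) stays occupied. By (d) and Lemma 11, the total number of active steps is also at most \(CN^{2/3}\).

*Step 2: The best adjustment of \(\zeta\).* Let \(u^*\) be the point of least norm in \(w+[0,\infty)^n\). It is the projection of \(w\) onto the convex cone \(\{x:\langle x,z_i\rangle\ge0\text{ for all }i\}\). Hence \(u^*\) is 1-Lipschitz in \(w\), and \(\|u^*\|^2\) is a convex function of \(w\) with gradient \(2u^*\).

Write \(L=L(u^*)\), \(\pi_i=\langle u^*,z_i\rangle\) and \(F=\max_iw_i\). The optimality conditions say that \(\pi_i\ge0\), with equality if \(u_i^*>w_i\). Therefore
\[
u_i^*=\max\{w_i,L\},\qquad16\pi_i=(w_i-L)_+,\qquad\sum_i(w_i-L)_+=\frac Ln .
\]
In particular \(L\ge0\) and \(\|u^*\|^2=\sum_i\pi_iu_i^*\ge L^2/(16n)\). It follows that
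\[
F\le\Big(1+\frac1n\Big)L,\qquad\|u\|\ge\|u^*\|\ge\frac F{8\sqrt n}. \tag{10}
\]
Put \(J=\langle u^*,q_0\rangle=\sum_i\pi_ic_i\ge0\). Since \(\langle u^*,q_j\rangle=\sum_i\pi_i(q_j)_i\), we have \(-2J\le\langle u^*,q_j\rangle\le J\) for every \(j\).

*Step 3: \(u\) stays close to \(u^*\).* Let \(V=\|u\|^2-\|u^*\|^2\), which is at least \(\|u-u^*\|^2\). If \(u_i>u_i^*\), then \(z_i\) is occupied. At an active step, we therefore have
\[
V\le2\sum_i(u_i-u_i^*)\langle u,z_i\rangle\le2\Gamma\,|u-u^*|_1\le2P\Gamma\sqrt V .
\]
Let primes denote values after the step. By (9) and Step 2,
\[
V'\le V-\tfrac32\Gamma+8J,\qquad|J'-J|\le2\alpha^2 .
\]
Consider \(\Phi=\sqrt V-64PJ\).

- If \(\sqrt V>32PJ\), then \(V'\le V-\sqrt V/(2P)\). Hence \(\sqrt{V'}\le\sqrt V-1/(4P)\) and \(\Phi'\le\Phi-1/(8P)\).
- If \(\sqrt V\le32PJ\), then \(0\le V'\le(32PJ)^2+8J-3/4\). This forces \(J\ge1/(64P)\). Hence \(\sqrt{V'}\le40PJ\le64PJ'\), that is, \(\Phi'\le0\).

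So after at most \(24P\alpha\sqrt N+1\) active steps, \(\Phi\le0\) holds forever. Call an active step *regular* if it starts with \(\Phi\le0\). The other active steps change the \(M_j\) by at most \(\sqrt N/(4n)\) in total absolute value.

*Step 4: The exchanges in a regular step.* In a regular step \(J>0\), since otherwise \(V=0\) and \(V'<0\). Moreover,
\[
|\langle u-u^*,q_j\rangle|\le64P\alpha J<\frac J{2n^2}\qquad(0\le j\le n).
\]
Let \(l\) be the largest index with \(\pi_l>0\). Then \(\langle u^*,q_l\rangle=-\omega_lJ\). At \(q_0\), at every \(-q_j\), and at every \(q_j\) with \(j>l\), the value of \(u^*\) is at least \(-\omega_lJ+J/n^2\).

Thus the minimizers of \(u\) on \(\{\pm q_j\}\) lie among \(q_1,\dots,q_l\). The maximizers lie among \(-q_1,\dots,-q_l\), and all these points are occupied. Consequently, each insertion or removal at a point \(\pm q_j\) increases one of \(M_1,\dots,M_l\) by one.

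*Step 5: Counting the exchanges.* For \(j\ge1\), let \(a_j\) be the number of increases of \(M_j\) in regular steps so far. Let \(a_0=Z\) and \(S=\sum_ja_j\). Let \(p\) be the largest index with \(a_p>0\). By (b) and Step 3, \(\sum_j|M_j-a_j|\le Z/(2n)\). Hence
\[
\Big|\frac{w_i}{c_i}-S\Big|\le\frac Sn\quad(i>p),\qquad\frac{w_p}{c_p}\ge S-a_p-\omega_pa_p-\frac Zn\quad(p\ge1). \tag{11}
\]

Consider the state just before a step that increases \(p\). Then \(l>p\). Also \((1+1/n)w_l\ge F\), by (10) and \(w_l>L\). If \(l\ge p+2\), comparison with \(w_{p+1}\) gives \((1+1/n)^2\eta\ge1-1/n\), which is false for large \(n\). So \(l=p+1\), and \(p\) increases by exactly one.

If \(p\ge1\), we next compare \(w_{p+1}\) with \(w_p\). Using (11) and \(Z\le S-a_p\), we obtain
\[
\Big(1+\frac1n\Big)^2\eta S\ge\Big(1+\omega_p-\frac1n\Big)(S-a_p)-\omega_pS .
\]
Since \(1+\eta=2\sqrt\eta\cosh(1/(2\sqrt n))\), this yields
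\[
S\ge\frac{2-1/n}{1+\eta+4/n}(S-a_p)\ge\eta^{-1/2}\Big(1-\frac Cn\Big)(S-a_p).
\]
Here \(S-a_p\) is at least the value that \(S\) had just before the previous increase of \(p\). There are at most \(n\) increases, and \(S=Z\) before the first. Hence, at all times,
\[
S\ge cZ\eta^{-p/2}. \tag{12}
\]

By Step 1, at time \(t\) we have \(S\le C(\sqrt N+\min\{t,N^{2/3}\})\). Since \(\eta^{-n/2}\ge N\), (12) shows that \(p<n\). Then (11) and (12) give
\[
F\ge w_{p+1}\ge\frac{\varepsilon\eta^pS}2\ge\frac{c\,\varepsilon Z^2}S .
\]
By (10) and \(Z^2\ge N\), we conclude that
\[
\mathrm{err}(X_t)\ge\frac{c\,\varepsilon}{\sqrt n}\cdot\frac1{\sqrt N+\min\{t,N^{2/3}\}}\ge(\log N)^{-C}R(N,t)
\]
for all \(t\), on an event of probability at least \(c\). (QED)

## 6. Conclusion

From a random start, the point-exchanging method beats the Monte Carlo rate for every bounded kernel. On \(\mathcal K_\beta\), its worst-case exponent is exactly
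\[
\min\Big\{\frac{1+3\beta}{2+4\beta},\ \frac23\Big\}.
\]
Limiting the number of nodes outside the initial sample gives the first of these two exponents for every \(\beta\).

The examples in Sections 5.2–5.4 have finite rank, depend on \(N\), and do not have a constant diagonal. They prove sharpness over the class \(\mathcal K_\beta\). They do not determine the final exponent for an individual kernel: for the Gaussian kernel, we have proved only that the exponent of Method 1 is at least \(2/3\).
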